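# Ordinal Characterization of Vanishing Betti Numbers and of the Dimension of Compact Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Victor, Aguilar and Waraich asked whether the ultrametric and four-point conditions begin a sequence of progressively weaker conditions on similarity judgments that describe dimension or Betti numbers. We give such a sequence $F_3,F_4,\dots$ for judgments generated by a symmetric dis-similarity. Condition $F_m$ uses only triadic comparisons among $m$ stimuli. The first member is the ultrametric inequality, and additive trees satisfy the second. On a finite set, $F_{2k+2}$ forces Vietoris–Rips homology to vanish in all degrees $\ge k$ at every threshold. If no triad is tied, it is also necessary for this vanishing to hold on every subset and for every dis-similarity with the same judgments on that subset. A compact metrizable space has covering dimension at most $k$ if and only if some metric giving its topology satisfies $F_{2k+3}$, and the same is true of an additive counterpart of this condition. A continuum has a metric satisfying $F_4$ if and only if it is tree-like.

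**Keywords:** perceptual spaces; triads; ultrametric spaces; additive trees; persistent homology; covering dimension

## 1. Introduction

A triadic judgment states which of two stimuli is more similar to a reference. Such judgments are a principal source of evidence about the structure of perceptual spaces, but they do not supply distances. They need not even supply the rank order of all pairs, which is the input to the topological methods used in neuroscience [10, 21]. It is therefore useful to know which global properties of a space follow from triadic judgments alone.

Victor, Aguilar and Waraich [20] developed tests on three stimuli for ultrametric structure and on four stimuli for additive tree (addtree) structure. They noted that both underlying conditions require a maximum to be attained twice. They closed by asking whether these conditions begin a sequence whose later members describe properties such as dimensionality or Betti numbers.

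Here we show that one sequence describes both. Its $m$th member, $F_m$, forbids $m$ stimuli from falling, in a unique way, into pairs that are farthest from each other. One stimulus is left over when $m$ is odd. We assume throughout that the judgments come from a symmetric dis-similarity, and we obtain three results.

The first concerns finite sets. The number of bars in the degree-$k$ persistence barcode is at most the number of violations of $F_{2k+2}$ (Theorem 2). A test on $2k+2$ stimuli at a time thus excludes $k$-dimensional holes supported on any number of stimuli. For judgments without ties, it is exactly the condition under which the triads of each subset exclude such holes in that subset (Theorem 3).

The second concerns continuous domains. A compact metrizable space has covering dimension at most $k$ if and only if it can be metrized so that $F_{2k+3}$ holds. Equivalently, it can be metrized so that, on any $2k+3$ points, the largest of certain sums of distances is attained twice (Theorem 7). For $k=0$, both statements reduce to the classical description of zero-dimensional compact spaces by ultrametrics.

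The third identifies the step between dimensions zero and one. The continua that can be metrized to satisfy $F_4$ are exactly the tree-like continua (Theorem 8). For even $m\ge6$, we obtain necessary topological conditions but not a characterization.

Section 2 defines the conditions and treats finite sets. Section 3 treats compact spaces. The Discussion compares the results with earlier work, and two constructions are given in appendices.

## 2. Theory

### Overview, key terms, and preliminaries

A *dis-similarity* on a set $S$ is a symmetric function $D\ge0$ that vanishes exactly on the diagonal. The *triad* $(r;x,y)$, formed from three distinct stimuli, compares $D(r,x)$ with $D(r,y)$. It is *tied* if these are equal. A dis-similarity on $Y\subseteq S$ is *compatible* with $D$ if it gives the same outcome on every triad in $Y$. This is the pointwise compatibility of [20].

In a finite set $Y$, a stimulus $x$ is *farthest from* $r$ if $D(r,x)=\max_{y\in Y}D(r,y)$. This is decided by the triads with reference $r$.

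A set $Y$ of $m$ stimuli is *polarized* if it contains $\lfloor m/2\rfloor$ disjoint pairs with the following property:

> Sending each paired stimulus to its partner is the one and only injective map that sends each paired stimulus to a stimulus of $Y$ farthest from it.

Without ties, this says that each paired stimulus is farthest from its partner. For odd $m$ there is one unpaired stimulus, the *spare*. By uniqueness, it is not farthest from any paired stimulus. The set is *centered* if every dis-similarity involving the spare is smaller than that of every pair. Deleting the spare, or some of the pairs, from a polarized set leaves a polarized set.

For $m\ge3$, **condition $F_m$** states that no $m$-set is polarized. It depends only on the triads.

There is also an additive counterpart. An *assignment* on an $m$-set consists of $2\lfloor m/2\rfloor$ ordered pairs $(r,x)$, with $r\ne x$, in which no $r$ and no $x$ is repeated. Its weight is $\sum D(r,x)$. **Condition $A_m$** states that on every $m$-set the largest weight is attained at least twice. Thus $A_3$ is the ultrametric inequality and $A_4$ is the four-point condition [5] on distinct points. For metrics, $A_{2k+2}$ is Dress's condition that all finite subsets have tight spans of dimension at most $k$ [8].

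**Proposition 1 (the sequence of conditions).**

(a) *$F_3$ is the ultrametric inequality.*

(b) *$F_m$ implies $F_{m+1}$.*

(c) *For even $m$, $A_m$ implies $F_m$. For odd $m$, $A_m$ excludes centered polarized $m$-sets.*

*Proof.* (a) A triple is polarized exactly when one of its dis-similarities strictly exceeds the other two.

(b) Let $Y$ be a polarized $(m+1)$-set. If it has a spare, delete it. Otherwise, form the bipartite graph that joins each reference to the stimuli farthest from it. This graph has a unique perfect matching, so it has a vertex of degree one on each side. Hence some $x$ is farthest only from its partner. Deleting that partner leaves a polarized $m$-set with spare $x$.

(c) In a polarized set, write $e(y)$ for the dis-similarity between $y$ and its partner. For even $m$, every assignment has weight at most $\sum e(y)$. Equality requires each reference to be assigned a farthest stimulus, so only the pairing attains it.

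For a centered set with spare $z$, let $e(z)=\max_yD(z,y)$, which is smaller than every other $e(y)$. We have $D(r,x)\le\min(e(r),e(x))$. So an assignment has weight at most $\sum_{y\ne z}e(y)$, and equality forces $z$ to be omitted both as a reference and as a comparison. The even case now applies. ∎

*Remark.* A polarized 4-set meets the hypotheses of Proposition 3 of [20], with a longest pair labeled $\{z,c\}$. So judgments that pass the addtree test of [20] on every tent satisfy $F_4$.

### Betti numbers

The Vietoris–Rips complex $\mathrm{VR}_t(Y)$ has as its simplices the subsets of $Y$ in which all dis-similarities are at most $t$. We use reduced homology over an arbitrary field. The empty complex has one-dimensional homology in degree $-1$.

**Theorem 2 (polarized sets bound the barcode).** *Let $D$ be a dis-similarity on a finite set $S$, with ties allowed, and let $j\ge0$.*

(a) *The number of degree-$j$ bars of the Vietoris–Rips filtration that end at $t$ is at most the number of polarized $(2j+2)$-sets whose shortest pair has dis-similarity $t$.*

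(b) *$\dim\tilde H_j(\mathrm{VR}_t(S))$ is at most the number of polarized $(2j+2)$-sets whose pairs all have dis-similarity greater than $t$.*

*Proof.* Number the stimuli. List all two-element subsets, called *edges*, in increasing order of $D$. Break ties first by the smaller stimulus number and then by the larger. Call a set *strictly paired* if it splits into pairs, each of which is listed after every other edge of the set that meets it. Such a splitting is unique.

*Strictly paired sets are polarized.* Each stimulus is farthest from its partner. Let $\pi$ be any permutation sending each $y$ to a farthest stimulus, and put $e(y)=D(y,\pi y)$. Symmetry gives $e(\pi y)\ge e(y)$, so $e$ is constant on the cycles of $\pi$. Thus $\pi$ preserves each class $\{e=t\}$, and each class is a union of pairs.

Within one class, let $y$ have the smallest number and let $x$ be its partner. For any other $z$ in the class, the edge $xz$ precedes $xy$, although $x$ and $z$ both have larger numbers than $y$. Hence $D(x,z)<t$. It follows that $\pi x=y$ and $\pi^{-1}x=y$. Removing this pair and repeating shows that $\pi$ is the pairing.

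*Adding one edge.* For $Y\subseteq S$, let $K(Y,u)$ be the clique complex on $Y$ formed by those of the first $u$ edges that lie in $Y$. Suppose that edge number $u$ is $xy\subseteq Y$, and put

$$Y_u=\{z\in Y\setminus\{x,y\}:\ xz\text{ and }yz\text{ precede }xy\},\qquad L=K(Y_u,u).$$

Then $K(Y,u)$ is the union of $K(Y,u-1)$ and the join of the segment $xy$ with $L$. This join is contractible, and it meets $K(Y,u-1)$ in the suspension of $L$. The Mayer–Vietoris sequence gives

$$\dim\ker\big[\tilde H_j(K(Y,u-1))\to\tilde H_j(K(Y,u))\big]\le\dim\tilde H_{j-1}(K(Y_u,u)).\tag{1}$$

*Counting.* We claim that, for all $Y$ and $s$, the dimension of $\tilde H_j(K(Y,s))$ is at most the number of strictly paired $(2j+2)$-subsets of $Y$ whose pairs are all listed after position $s$. For $j=-1$ this holds because the empty set is strictly paired.

Assume the claim for $j-1$. The right side of (1) is then at most the number of strictly paired $2j$-subsets of $Y_u$ whose pairs follow position $u$. Adjoin $x$ and $y$ to such a subset. Every new edge other than $xy$ precedes $xy$, and $xy$ precedes all the old pairs. So the enlarged set is strictly paired, with earliest pair $xy$.

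The kernel in (1) therefore has dimension at most the number of strictly paired $(2j+2)$-sets with earliest pair $xy$. The last complex is a full simplex, so every class eventually dies. Summing over $u>s$ proves the claim, and hence (b). Each bar ending at $t$ dies at an edge of dis-similarity $t$, so summing over those edges proves (a). ∎

**Theorem 3 (ordinal conditions for vanishing homology).** *Let $D$ be a dis-similarity on a finite set $S$. In the statements below, $Y$ ranges over all subsets of $S$, $t$ ranges over all thresholds, and the complexes are formed from any dis-similarity on $Y$ compatible with $D$.*

(a) *For $k\ge1$, condition $F_{2k+2}$ implies that $\tilde H_j(\mathrm{VR}_t(Y))=0$ for all $j\ge k$.*

(b) *For $k\ge0$, condition $F_{2k+3}$ implies that $\tilde H_k(\mathrm{VR}_t(Y'))\to\tilde H_k(\mathrm{VR}_t(Y))$ is injective for all $Y'\subseteq Y$.*

*If no triad is tied, both converses hold.*

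*Proof.* Compatible dis-similarities have the same polarized sets. So (a) follows from Theorem 2 and Proposition 1(b).

For (b), add the stimuli of $Y\setminus Y'$ one at a time. Adding $z$ attaches a cone over $L=\mathrm{VR}_t(Z)$, where $Z$ consists of the earlier stimuli within $t$ of $z$. The kernel in degree $k$ is the image of $\tilde H_k(L)$. If this group were nonzero, Theorem 2(b) would give a polarized $(2k+2)$-set in $Z$ with all pairs longer than $t$. Together with $z$, it would be a centered polarized $(2k+3)$-set.

Conversely, suppose there are no ties and $Y$ is polarized, with $k+1$ pairs. Add a large constant to the dis-similarity of each of these pairs. No triad in $Y$ changes its outcome. At a suitable threshold, the $k+1$ pairs are the only missing edges. The paired stimuli then span the boundary of a cross-polytope, which is a $k$-sphere. A spare, if present, cones off this sphere, so injectivity fails. ∎

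Thus the even conditions say that there are no $k$-dimensional holes. The odd conditions say that, at a fixed threshold, adding stimuli cannot fill such a hole.

*Remark.* The test cannot be replaced by computing Betti numbers of small subsets for the given $D$. Take the suspension of an $n$-cycle, $n\ge4$. List its edges first, then the edge joining its two poles, and then the chords of the cycle, one vertex at a time. Let $D$ increase along this list.

The whole set carries a 2-sphere. For a proper subset, every complex is a proper subcomplex of that sphere, a cone, or a subcomplex of a triangulated disk. So no proper subset has homology in any degree $\ge2$. By Theorem 2, the triads among six of the stimuli nevertheless reveal a violation of $F_6$.

## 3. Application to continuous domains

### Dimension

We write $\dim$ for covering dimension and $\mathbb S^k$ for the unit $k$-sphere. We use two classical facts about a compact metric space $X$ [12, Chapter VI]:

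- $\dim X\le k$ if and only if every continuous map from a closed subset of $X$ to $\mathbb S^k$ extends to $X$.
- Whether such a map extends depends only on its homotopy class.

**Proposition 4 (upper bound on dimension).** *Let $(X,d)$ be a compact metric space.*

(a) *If $X$ has no centered polarized $(2k+3)$-set, then $\dim X\le k$.*

(b) *If $k\ge1$ and $X$ satisfies $F_{2k+2}$, then $\dim X\le k$, and every continuous map from a closed subset of $X$ to $\mathbb S^k$ is null-homotopic.*

*Proof.* Suppose a finite complex $L$ has no reduced homology in degrees $\ge k$ over any field. By universal coefficients, its reduced cohomology vanishes in those degrees for every coefficient group. By obstruction theory, every map $L\to\mathbb S^k$ is null-homotopic. For $k=0$, this just says that $L$ is connected or empty.

Let $B\subseteq X$ be closed and let $\varphi:B\to\mathbb S^k$ be continuous. Extend $\varphi$ to a closed neighborhood of $B$. Choose $t>0$ so small that this neighborhood contains all points within $t$ of $B$, and that $\varphi(p)\cdot\varphi(q)>0$ there whenever $d(p,q)\le t$.

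Choose a finite set $P$ whose open balls of radius $t/2$ cover $X$. A subordinate partition of unity gives a map $\lambda:X\to\mathrm{VR}_t(P)$. Let $P_0$ consist of the points of $P$ at distance less than $t/2$ from $B$, so that $\lambda(B)\subseteq\mathrm{VR}_t(P_0)$. Extending $\varphi$ linearly from $P_0$ and normalizing gives $\psi:\mathrm{VR}_t(P_0)\to\mathbb S^k$. On $B$, the maps $\psi\lambda$ and $\varphi$ have positive inner product, so they are homotopic.

For (a), add the points of $P\setminus P_0$ one at a time. As in the proof of Theorem 3(b), each attaches a cone over a complex $L$. If $L$ had homology in a degree $\ge k$, Theorem 2(b) would produce a centered polarized set with at least $k+1$ pairs. Deleting surplus pairs would contradict the hypothesis. So $\psi$ extends over each cone, and hence over $\mathrm{VR}_t(P)$. It follows that $\varphi$ extends over $X$.

For (b), the dimension bound follows from (a) and Proposition 1(b). By Theorem 3(a), $\psi$ is null-homotopic, and so is $\varphi$. ∎

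For the converse we need a supply of metrics that satisfy $F_4$. A *tree pseudometric* is a pseudometric satisfying the four-point condition. The next construction lets the tree change with the scale.

**Proposition 5 (trees that vary with scale).** *Let $\sigma_t$, $t>0$, be continuous tree pseudometrics on a space $X$. Suppose that $t\mapsto\sigma_t(x,y)$ is continuous and non-increasing for all $x,y$. Put*

$$d(x,y)=\inf\{t>0:\sigma_t(x,y)\le t\}.$$

(a) *$d$ is a continuous pseudometric, and $d(x,y)-t$ has the same sign as $\sigma_t(x,y)-t$ for every $t>0$.*

(b) *Suppose that $0<s=d(x,y)\le d(x',y')$, and that the four distances between $\{x,y\}$ and $\{x',y'\}$ are at most $s$. Then $d(x',y')=s$, and in some other pairing of the four points both pairs have distance $s$.*

*Proof.* The function $t\mapsto\sigma_t(x,y)-t$ is continuous and strictly decreasing, which gives the statement about signs. The triangle inequality follows from $\sigma_{s+t}(x,z)\le\sigma_s(x,y)+\sigma_t(y,z)$. Each ball $\{y:d(x,y)<t\}=\{y:\sigma_t(x,y)<t\}$ is open, so $d$ is continuous.

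For (b), apply the four-point condition to $\sigma_s$. The given pairing has sum at least $2s$, and the other two have sums at most $2s$. So the given sum and one other both equal $2s$, and each of their terms equals $s$. Now use (a). ∎

The trees will be built from coordinates of the kind used by Kolmogorov and Ostrand for superpositions of functions [18].

**Proposition 6 (nested coordinates).** *Let $X$ be a nonempty compact metric space with $\dim X\le k$. There are finite families $V_1,V_2,\dots$ of continuous functions $f:X\to[0,1]$ as follows. Each $f$ has a color in $\{0,\dots,k\}$ and vanishes outside a nonempty compact carrier $C_f$. The family $V_1$ consists of the constant $1$, with color $0$. Moreover:*

(i) *Within $V_j$, carriers of the same color are disjoint, and their largest diameter tends to $0$ as $j\to\infty$.*

(ii) *For each $j$, the sets $\{f=1\}$, $f\in V_j$, cover $X$.*

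(iii) *Each $f$ is constant on the carrier of every function of its color in a later family.*

(iv) *Each carrier in $V_{j+1}$ lies in $\{f=1\}$ for some $f\in V_j$.*

The proof is in Appendix A.

**Theorem 7 (characterization of dimension).** *For a compact metrizable space $X$ and $k\ge0$, the following are equivalent:*

(a) *$\dim X\le k$.*

(b) *Some metric giving the topology of $X$ satisfies $F_{2k+3}$.*

(c) *Some metric giving the topology of $X$ satisfies $A_{2k+3}$.*

*Proof.* By Propositions 1(c) and 4, each of (b) and (c) implies (a). Appendix B shows that (a) implies (c).

To show that (a) implies (b), we take the maximum of $k+1$ pseudometrics from Proposition 5, one for each color. The $k+1$ pairs of a polarized set will have to use all the colors. We arrange that, at every place and scale, one color leaves no room for a spare.

*Step 1: the weights.* Take the families of Proposition 6. Call $g\in V_{j+1}$ a *cap* if some $f\in V_j$ of the same color equals $1$ on $C_g$. Call all other functions *ordinary*. Choose $w_1\ge w_2\ge\dots>0$ so that

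$$w_jf(x)+w_{j+1}\le w_j\qquad(x\in C_g)\tag{2}$$

whenever $g\in V_{j+1}$ is ordinary and $f\in V_j$ has the same color. This is possible because $f$ is then a constant less than $1$ on $C_g$.

Choose numbers $\tau_n>0$ with $\tau_{n+1}\le\tau_n/4$ and $\tau_{2j-1}<w_j$. Let $\theta(u)$ equal $1$ for $u\le1$, equal $0$ for $u\ge2$, and be linear in between. For $f\in V_j$, put

$$a_f(t)=\begin{cases}w_j\,\theta(t/\tau_{2j-1}),&f\text{ ordinary},\\ w_j\,\theta(t/\tau_{2j}),&f\text{ a cap}.\end{cases}$$

As $t$ decreases, each family is switched on in two stages, with the caps last.

*Step 2: the metric.* For each color $i$, define

$$\sigma_{i,t}(x,y)=\sum_{f\text{ of color }i}a_f(t)\,|f(x)-f(y)|,\qquad h_{i,t}(x)=\sum_{f\text{ of color }i}a_f(t)f(x).$$

Only finitely many terms occur when $t$ is bounded away from $0$.

Give the sets $\{f>u\}$, for $0\le u<1$ and $f$ of color $i$, the weight $a_f(t)\,du$. Then $\sigma_{i,t}(x,y)$ is the total weight of the sets containing exactly one of $x,y$, and $h_{i,t}(x)$ is the total weight of those containing $x$. By (i) and (iii), any two of these sets are nested or disjoint. On any four points they therefore induce at most one of the three splits into two pairs, so $\sigma_{i,t}$ is a tree pseudometric.

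Omitting subscripts, we also have

$$h(x),h(y)\le h(z)\ \Longrightarrow\ \sigma(x,y)\le\max\big(\sigma(x,z),\sigma(y,z)\big).\tag{3}$$

To see this, let $\langle x,y\rangle$ be the weight of the sets containing both $x$ and $y$. The sets containing $z$ form a chain. So, after exchanging $x$ and $y$ if necessary, every set containing $x$ and $z$ also contains $y$. Then

$$\sigma(x,y)=h(x)+h(y)-2\langle x,y\rangle\le h(x)+h(z)-2\langle x,z\rangle=\sigma(x,z).$$

Let $d_i$ be obtained from $\sigma_{i,t}$ by Proposition 5, and let $d=\max_id_i$. If $x\ne y$, then (i) and (ii) give a function with $f(x)=1$ and $f(y)=0$, so $d(x,y)>0$. A continuous metric on a compact space gives its topology.

*Step 3: one color has no midpoints.* We claim that for every $z\in X$ and $s>0$ there is a color $i$ such that, for all $t\in[s,2s]$ and all $x,y$,

$$\sigma_{i,t}(x,z)<t\ \text{ and }\ \sigma_{i,t}(y,z)<t\ \Longrightarrow\ \sigma_{i,t}(x,y)<t.\tag{4}$$

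All functions of color $0$ in $V_2$ are caps. So if $s\ge2\tau_4$, then $\sigma_{0,t}=0$ and color $0$ works.

Otherwise, choose $n\ge3$ with $\tau_{n+1}<2s\le\tau_n$. Then $[s,2s]\subseteq[2\tau_{n+2},\tau_n]$. It suffices to find a function $f$, of some color $i$, such that throughout this interval

$$f(z)=1,\qquad a_f(t)>t,\qquad h_{i,t}\le h_{i,t}(z)\text{ on }C_f.\tag{5}$$

Indeed, the first two properties force the points $x,y$ of (4) to lie in $C_f$, and then (3) applies. On $C_f$, earlier functions of color $i$ are constant, and the other functions of color $i$ in the family of $f$ vanish. So only $f$ and later functions matter in the last property.

Case 1: $n=2j$. Every function of $V_j$ has weight $w_j>t$. Among later functions, only the ordinary members of $V_{j+1}$ can have nonzero weight. Choose $f\in V_j$ with $f(z)=1$. By (2), the total contribution of $f$ and the later functions is at most $w_j$, and this is attained at $z$. So (5) holds.

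Case 2: $n=2j+1$. The functions of $V_j$ have weight $w_j>t$, and the ordinary functions of $V_{j+1}$ have weight $w_{j+1}>t$. The caps of $V_{j+1}$ have a common weight $b(t)$, and all later weights are zero. Choose $g\in V_{j+1}$ with $g(z)=1$. If $g$ is ordinary, then (5) holds with $f=g$. If $g$ is a cap, take the function $f\in V_j$ of the same color that equals $1$ on $C_g$. By (2), the contribution of $f$ and the later functions is at most $w_j+b(t)$, and this is attained at $z$. Again (5) holds.

*Step 4: no polarized set.* Suppose that $2k+3$ points are polarized for $d$, with spare $z$. Give each of the $k+1$ pairs a color $i$ for which $d_i=d$ on that pair. If two pairs had the same color, Proposition 5(b) would give a second way to match their four points with farthest stimuli. So every color is used.

Let $s$ be the length of a shortest pair. Every point of the set is within $s$ of an endpoint of this pair, so every pair has length in $[s,2s]$. Take the color $i$ that Step 3 gives for $z$ and $s$, and let $\{x,y\}$ be the pair of that color, of length $t$. The spare is not farthest from $x$ or from $y$, so $d_i(x,z)<t$ and $d_i(y,z)<t$. By (4) and Proposition 5(a), $d_i(x,y)<t$, a contradiction. ∎

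*Remark.* For a compact metrizable space of dimension $k\ge1$, the least $m$ for which some metric satisfies $F_m$ is therefore $2k+2$ or $2k+3$. Both values occur. The cube $[0,1]^k$ with the maximum metric satisfies $F_{2k+2}$, by the coloring argument of Step 4. No metric on $\mathbb S^k$ does, by Proposition 4(b).

### Tree-like spaces

A *continuum* is a nonempty compact connected metrizable space. It is *tree-like* if, for each $\varepsilon>0$, it maps continuously onto a finite tree with all fibers of diameter less than $\varepsilon$.

**Theorem 8 (characterization of tree-like continua).** *A continuum has a metric that gives its topology and satisfies $F_4$ if and only if it is tree-like.*

*Proof.* Suppose $F_4$ holds. For $t>0$, take $P$ and $\lambda$ as in Proposition 4. By Theorem 3(a), the graph of $\mathrm{VR}_t(P)$ has no induced cycle of length four or more. By Gavril's theorem [9], it is the intersection graph of subtrees $T_p$ of a finite tree $T$.

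For a simplex $\alpha$, the union $\bigcup_{p\in\alpha}T_p$ is connected, and hence contractible. Extending over the simplices in order of dimension gives a map $\mu:\mathrm{VR}_t(P)\to T$ that sends each $\alpha$ into this union. If $\mu\lambda(x)=\mu\lambda(y)$, then $T_p$ meets $T_q$ for some $p$ within $t/2$ of $x$ and some $q$ within $t/2$ of $y$. So $d(x,y)\le2t$. The image of $X$ is a subtree and $t$ is arbitrary, so $X$ is tree-like.

Conversely, a tree-like continuum is an inverse limit of finite trees $T_j$ [15], and the bonding maps $g_j:T_{j+1}\to T_j$ may be taken piecewise linear [4]. Start with a path metric $\rho_1$ on $T_1$. Given $\rho_j$, subdivide so that $g_j$ is simplicial. Define $\rho_{j+1}$ by giving each edge the length of its image plus $1$.

We decrease $\rho_{j+1}$ continuously to the pullback of $\rho_j$, through tree pseudometrics. First shrink each edge to the length of its image, contracting edges of length zero. If the induced map to $T_j$ is not injective, two edges with a common vertex have the same image. Zip them together continuously, starting at that vertex, as in a Stallings fold [19]. Each intermediate space is a tree, and each completed fold removes an edge. The process ends with an isometric embedding into $T_j$.

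Pull these pseudometrics back to $X$, parameterized so that $\sigma_{1/j}$ comes from $\rho_j$ and $\sigma_t=\sigma_1$ for $t\ge1$. Proposition 5 gives a continuous pseudometric $d$. It separates points because the projections to the $T_j$ do. It satisfies $F_4$ by Proposition 5(b). ∎

## 4. Discussion

The conditions $F_m$ pass from ultrametric structure to higher dimensions in half-steps. Among compact spaces, up to the choice of metric, three stimuli characterize dimension zero, four characterize tree-like structure in the connected case, and $2k+3$ characterize dimension at most $k$. The results also give a global meaning to the local addtree test of [20]. A finite symmetric dataset that passes it on every tent has no persistent homology in any positive degree.

### Comparisons to other methods

Dress [8] introduced the even additive conditions $A_{2k+2}$. Lim, Mémoli and Okutan [14] identified Vietoris–Rips complexes, up to homotopy, with neighborhoods in the tight span. Together, these results constrain homology when numerical distances satisfy Dress's condition. That condition requires exact equalities between sums, and it is not preserved by monotone transformations. Theorem 3 needs only its triadic consequence $F_{2k+2}$, and has a converse when there are no ties.

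The exact sequence behind (1) is standard in the study of clique and independence complexes; see Meshulam [16]. The sets $Y_u$ are the lunes used by Koyama, Mémoli, Robins and Turner [13] to compute degree-one persistence. For two-valued dis-similarities, the vanishing statement is closely related to the bound on the regularity of edge ideals by ordered matchings, due to Constantinescu and Varbaro [6].

Other metric characterizations of dimension are classical; see [2]. Nagata [17] and Ostrand showed that a metrizable space has dimension at most $k$ exactly when it has a metric with the following property: for any $x,y_1,\dots,y_{k+2}$, some $i\ne j$ satisfy $d(y_i,y_j)\le d(x,y_i)$. De Groot [11] gave a related condition for compact spaces. Nagata's condition is triadic, uses fewer points than $F_{2k+3}$ when $k\ge1$, and does not need compactness. However, it does not include additive trees, since a star with $k+2$ equal legs violates it. Nor does it bound the degrees of persistent homology. The geodesic circle satisfies it with $k=1$, yet has Vietoris–Rips homology in every odd degree [1]. What is new here is a single sequence that includes additive trees, controls Betti numbers and characterizes dimension.

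The construction in Theorem 7 is related to embeddings of $k$-dimensional compact spaces in products of $k+1$ dendrites [3]. A maximum of $k+1$ tree metrics guarantees $F_{2k+4}$. The scale-dependent weights provide the further step to $F_{2k+3}$, which separates dimension $k$ from dimension $k+1$.

### Limitations and caveats

Passing a test gives an upper bound on dimension for the metric at hand. Failing it gives no lower bound on topological dimension, since Theorem 7 asserts only that some metric passes. The Euclidean plane fails every $F_m$, as regular polygons with an even number of vertices, with or without their centers, show. A violation of $F_{2k+2}$ does rule out every model in which dis-similarity is a strictly increasing function of a maximum of $k$ tree metrics.

The results concern the true outcomes of triads. Estimating these from noisy responses is a separate problem. Since $F_m$ depends only on whether each choice probability is below, equal to, or above $1/2$, it has the form required by the Bayesian procedure of [20].

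### Variations, extensions and open issues

For $k\ge2$, we have not determined which compact spaces admit a metric satisfying $F_{2k+2}$. Proposition 4(b) gives necessary conditions. Embeddability in a product of $k$ tree-like continua is sufficient, by the construction in Theorem 8 and the coloring argument of Theorem 7. We also do not know whether compactness can be dropped from Theorem 7.

## Appendix A: Nested Coordinates

This appendix proves Proposition 6. A compact metric space of dimension at most $k$ has arbitrarily fine finite open covers that split into $k+1$ families of pairwise disjoint sets [18]. Shrinking such a cover gives compact carriers $C$, disjoint within each color, and continuous functions $u_C:X\to[0,1]$ vanishing outside $C$. We can arrange that the interiors of the sets $\{u_C=1\}$ cover $X$.

Choose these families successively, beginning with $C=X$ and $u_X=1$. For each carrier chosen, maintain a continuous function $v_C$, initially $u_C$, that is constant on each later carrier of its color chosen so far.

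Take the carriers of family $j+1$ so small that each has diameter less than $1/j$ and lies in some $\{u_C=1\}$ of family $j$. Require also that each current $v_C$ varies on each new carrier by less than $2^{-j-3}$, and by less than the gap between any two of its distinct prescribed constants.

Fix $C$ and a new carrier of its color. All the carriers that it meets and on which $v_C$ is already prescribed have the same constant. Prescribe that constant on the new carrier. If it meets none of them, prescribe any value that $v_C$ takes on it. Together with the old prescriptions, this defines a continuous function on a finite union of compact sets, within $2^{-j-3}$ of $v_C$. By Tietze's theorem, we can update $v_C$ to agree with it while changing $v_C$ by at most $2^{-j-3}$.

The updates converge uniformly to a function $v_C$ within $1/4$ of $u_C$. Put

$$f=\min\big(1,\max(0,\,2v_C-\tfrac12)\big).$$

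Then $f=0$ where $u_C=0$, and $f=1$ where $u_C=1$. Also, $f$ is constant on every later carrier of its color. This proves (i)–(iv). ∎

## Appendix B: The Additive Condition

This appendix shows that (a) implies (c) in Theorem 7. We adjoin a root $o$ and construct a metric on $X\cup\{o\}$ that satisfies $A_{2k+4}$ and has $d(o,x)=1$ for all $x\in X$. This suffices. For a $(2k+3)$-set $Y\subseteq X$, deleting the two ordered pairs involving $o$ is a bijection from assignments on $Y\cup\{o\}$ to assignments on $Y$, and it lowers every weight by $2$.

The construction is modeled on the $\ell^\infty$ metric of a CAT(0) cube complex; see [7].

*Finite approximations.* Fix $J$. For $j\le J$, $f\in V_j$ and $a=1,\dots,2^{J-j}$, take the *slice* $\{f\ge a2^{j-J}\}\subseteq X$, labeled by $(f,a)$. It has the color of $f$ and the *rank* $(j,a)$, with ranks ordered lexicographically. Write $H\prec H'$ if $H\subseteq H'$ and $H$ has larger rank.

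Call a family of slices *nested* if any two are disjoint or comparable under $\prec$. By (i) and (iii), all the slices of one color form a nested family. A slice *separates* two points if it contains exactly one of them.

Let $e(x,y)$ be the largest size of a nested family of slices, each separating $x$ from $y$. This is a maximum of pseudometrics, one for each nested family, so it is a pseudometric on $X\cup\{o\}$.

Nested slices containing $x$ have distinct ranks. By (ii) and (iv), some nested family of slices containing $x$ uses every rank. Hence $e(o,x)=2^J-1$.

*The pseudometric $e$ satisfies $A_{2k+4}$.* Suppose some $2k+4$ points have a unique heaviest assignment. It equals its own reversal, so it consists of $k+2$ pairs. Apply strict complementary slackness to the assignment linear program, and average the two dual variables of each point. This gives numbers $r_y$ such that, for distinct $y,z$,

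$$r_y+r_z\ge e(y,z),\quad\text{with equality exactly when }y,z\text{ are partners}.\tag{6}$$

The triangle inequality through $z$, applied to a pair not containing $z$, gives $r_z>0$. By moving a small amount from one partner to the other, we may assume that no $r_y$ is an integer.

For each pair $\{y,y'\}$, take a nested family of $e(y,y')$ separating slices. Those containing $y$ form a chain, as do those containing $y'$, and slices from different chains are disjoint. List the first chain in increasing order, followed by the second in decreasing order. Let $W$ be the slice in position $\lceil r_y\rceil$. Let $B_y$ be the list up to and including $W$, and let $B_{y'}$ be the list from $W$ onward. Then $|B_y|=\lceil r_y\rceil$ and $|B_{y'}|=\lceil r_{y'}\rceil$.

Name the partners $u\in W$ and $v\notin W$. The members of $B_u$ contain $u$ and are $\preceq W$. Each member of $B_v$ either omits $v$ and is $\succeq W$, or contains $v$ and is disjoint from $W$.

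There are $k+2$ pairs and $k+1$ colors. So two pairs, $(u,v)$ and $(u',v')$, have slices $W$ and $W'$ of the same color. Up to exchanging the pairs, there are three cases.

Case 1: $W\cap W'=\emptyset$. Then $B_u\cup B_{u'}$ is a nested family of $\lceil r_u\rceil+\lceil r_{u'}\rceil$ slices separating $u$ from $u'$. This contradicts (6).

Case 2: $W\prec W'$. Then $B_u\cup B_{v'}$ is a nested family of $\lceil r_u\rceil+\lceil r_{v'}\rceil$ slices separating $u$ from $v'$. This also contradicts (6).

Case 3: $W=W'$. The families $B_u\cup B_{v'}$ and $B_{u'}\cup B_v$ are nested, and in each union only $W$ is counted twice. So

$$e(u,v')+e(u',v)\ge e(u,v)+e(u',v')=r_u+r_v+r_{u'}+r_{v'},$$

contradicting the strict inequalities in (6).

*The limit.* The pseudometrics $2^{-J}e$ take values in $[0,2]$. Let $d$ be a cluster point, as $J\to\infty$, in the topology of pointwise convergence. Then $d(o,x)=1$. Since $A_{2k+4}$ is a closed condition, $d$ satisfies it.

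The number of slices of $f\in V_j$ that separate $x,y\in X$ is within $1$ of $2^{J-j}|f(x)-f(y)|$. Also, a nested separating family contains at most $2\cdot2^{J-j}$ slices from $V_j$. Hence $d(x,y)\ge2^{-j}|f(x)-f(y)|$ for every $f\in V_j$, and for every $J_0$,

$$d(x,y)\le2^{1-J_0}+\sum_{j\le J_0}2^{-j}\sum_{f\in V_j}|f(x)-f(y)|.$$

So $d$ is continuous and separates points. By compactness, it gives the topology of $X$. ∎
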